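# The Price of a Fault: Optimal Nonconvex Training via Adaptive Clipping and Rollback

Claude

*Autonomous unpublished manuscript*

## Abstract

Large training runs occasionally receive wrong gradients. Two defenses are common: clip the gradient, or watch the loss and roll back. Wang et al. (2025) argue for the first, in the form of adaptive tensor-wise clipping (AdaGC). We determine what each kind of defense can achieve. Consider a smooth nonconvex objective with heavy-tailed noise, where an adversary may overwrite the gradient of each of $m$ tensors in $k$ steps of its choice. We find the minimax number of queries needed to reach an $\epsilon$-stationary point, up to constant factors and jointly in all parameters. Among methods that see only gradients, AdaGC with an additive floor and normalized momentum is optimal. However, every such method needs $\Omega(k\sqrt{mL\Delta}/\epsilon)$ queries for small $\epsilon$, even without noise, so none converges under a fixed positive fault rate. A rollback method that also reads a noisy, corruptible loss can avoid this cost. We give the tight dependence on the loss noise.

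## 1. Introduction

Corrupted batches, silent hardware errors and numerical failures all put wrong gradients into a training run. Wang et al. (2025) propose treating them uniformly. Their method, AdaGC, clips each tensor against a moving average of its own past clipped norms before the optimizer sees it. The older practice is to monitor the loss and restart from a checkpoint (Chowdhery et al., 2023).

The convergence theorem given for AdaGC assumes bounded, unbiased gradients and clipping factors bounded away from zero. It therefore excludes the faults that motivate the method. Its authors ask for a stronger analysis, and for a way to distinguish anomalies that an optimizer can mitigate from those it cannot. This leads to a question about all algorithms: *how much does a fault cost a method that sees only gradients, and when does seeing the loss help?*

We answer this question. Let $f$ be $L$-smooth with initial gap $\Delta$. Suppose the gradient noise and loss noise have $p$-th moments at most $\sigma^p$ and $\sigma_\ell^p$, where $1<p\le2$. Define

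$$
N=\frac{L\Delta}{\epsilon^2},\qquad
S=1+\Big(\frac{\sigma}{\epsilon}\Big)^{\frac p{p-1}},\qquad
U=1+\Big(\frac{L\sigma_\ell}{\epsilon^2}\Big)^{\frac p{3p-1}}. \tag{1}
$$

**Table 1.** Query complexity for $m\le N$ tensors, each faulty in at most $k$ steps.

| Information available | Complexity | Attained by |
|---|---|---|
| No faults (known rate) | $\Theta(NS)$ | Normalized momentum |
| Gradients only | $\Theta(NS+kmS+k\sqrt{mN})$ | AdaGC with a floor |
| Gradients and noiseless, corruptible loss | $\Theta(NS+kmS)$ | Rollback |
| Gradients and noisy, corruptible loss | $\Theta(NS+kmS+k\min\{\sqrt{mN},mU\})$ | The better of the two |

The contributions are:

- **Tight complexity.** The lower bounds hold for all randomized algorithms, and the upper bounds match them without logarithmic factors.
- **Optimality of AdaGC.** For any optimizer with bounded steps, we bound how far AdaGC's output is from the fault-free gradient stream. With normalized momentum, this bound yields the optimal gradient-only complexity.
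- **A limit on gradient-centric defenses.** A fault rate $\alpha$ imposes an accuracy floor of order $\alpha\sqrt{mL\Delta}$, even without noise. The faults responsible produce no unusually large gradients.
- **The value of the loss.** Rechecking checkpoints removes this floor when the loss is noiseless. The quantity $U$ measures how much of the benefit survives noise.

## 2. Related Work

**Nonconvex complexity.** The fault-free lower bounds are due to Carmon et al. (2020) and Arjevani et al. (2023), and to Zhang et al. (2020) for heavy tails. We use their ideas of chained hidden directions and rarely revealed gradients. Cutkosky and Mehta (2020, 2021) analyze normalized momentum with and without clipping, and we use their descent inequality.

The closest precursor of our lower bound is Chewi, Bubeck and Salim (2023). In one dimension and without faults, they hide a short ascent inside a long descent to prove an $\Omega(1/\epsilon)$ bound for gradient-only methods. They also show that function values help there. In high dimension, function values do not improve the fault-free complexity. We show that they do improve it under faults, and we chain hidden ascents across tensors to obtain the tight bound.

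**Corrupted gradients.** Robust gradient estimation (Prasad et al., 2020) and Byzantine optimization (Allen-Zhu et al., 2021; Karimireddy et al., 2021) rely on most samples or workers being honest in each round. Merad and Gaïffas (2023) study quantile clipping under randomly arriving outliers. Other work bounds the size of each error (Sangsiri and Tao, 2026; Shyam and Bullins, 2026) or their total size (Chang et al., 2022; Gösgens and Van Parys, 2025). A budget of arbitrary outlier rounds has been studied in online convex optimization (van Erven et al., 2021; Zhang and Cutkosky, 2025).

Here the objective is nonconvex, errors are unbounded, and faults may depend on the model state and arrive in bursts. The per-tensor budget resembles cellwise contamination (Alqallaf et al., 2009). To our knowledge, no tight bound was known in this setting, even for $m=1$ and $\sigma=0$.

**Rollback.** Our stack of checkpoints adapts the backtracking idea of Feige et al. (1994). Its estimates combine the median rule of Nemirovski and Yudin (1983) with centered clipping (Karimireddy et al., 2021).

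## 3. Motivation: From Visible Outliers to Hidden Ascent

This section is informal and takes $L=\epsilon=1$. A smooth function can climb by $h$ over a distance of about $\sqrt h$. Descending by $h$ at unit slope takes distance $h$. An adversary that reports a downward slope during each climb thus needs to lie on only a $1/\sqrt h$ fraction of the path. Its $k$ faults waste $k\sqrt h$ queries.

With $m$ tensors, the adversary can arrange $m$ such delays in succession. They share the total height $N$, so $h\approx N/m$ and the delay is $k\sqrt{mN}$.

The loss exposes these climbs unless its noise conceals them. Concealing a change of size $h$ requires corrupting about an $(h/\sigma_\ell)^{p/(p-1)}$ fraction of the losses. Equating this with $1/\sqrt h$ gives $\sqrt h\approx U$.

## 4. Methodology

### 4.1 Preliminaries

**Notation.** The parameter $\theta\in\mathbb R^d$ is split into $m$ tensors, indexed by $i$. Norms are Euclidean. We write $\operatorname{clip}(z,c)=\min\{1,c/\|z\|\}z$, and both clipping and normalization send $0$ to $0$.

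**Assumption 4.1 (objective).** The gradient of $f$ is $L$-Lipschitz, and $f(\theta_1)-\inf f\le\Delta$.

**Assumption 4.2 (noise).** The clean answer to a query at $\theta_t$ consists of a loss $f(\theta_t)+\zeta_t$ and a gradient $g_t^\circ=\nabla f(\theta_t)+\xi_t$. Writing $\mathbb E_t$ for expectation given everything before this answer,

$$
\mathbb E_t\xi_t=0,\quad \mathbb E_t\zeta_t=0,\quad
\mathbb E_t\|\xi_t\|^p\le\sigma^p,\quad \mathbb E_t|\zeta_t|^p\le\sigma_\ell^p .
$$

**Assumption 4.3 (faults).** An adversary sees $f$, the history and the current clean answer. It declares some tensors faulty and replaces their gradients arbitrarily. If it declares any tensor faulty, it may also replace the loss. Each tensor is faulty in at most $k$ queries, where $k\ge1$. The algorithm receives the resulting loss and gradient $g_t$, and is not told which entries were changed.

We write $\sigma_\ell=U=\infty$ for the *gradient-only* model, in which the loss is not shown.

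**Complexity.** Let $T^\star$ be the least number of queries with which a randomized algorithm can guarantee $\Pr(\|\nabla f(\hat\theta)\|\le\epsilon)\ge2/3$. The guarantee must hold for all tensor dimensions, objectives, noise laws and adversaries. The algorithm knows the problem parameters.

**Units.** Replacing $f(\theta)$ by $(L/\epsilon^2)f(\epsilon\theta/L)$ gives $L=\epsilon=1$ and $\Delta=N$. We state the algorithms and upper bounds in these units, with $N\ge1$. Changing $L$ or $\epsilon$ by a constant factor changes (1) by constant factors. It therefore suffices to reach gradient norm $O(1)$.

### 4.2 AdaGC with a Floor

Fix any relative threshold $\lambda\in(1,2]$, and let $A$ be a sufficiently large constant depending on $\lambda$. For a step length $\eta$, set

$$
1-\beta=\frac1{Ak},\qquad a=A^2(S+\eta k),\qquad \gamma_{0,i}=\sqrt{2N}.
$$

Each tensor is processed by

$$
\hat g_{t,i}=\operatorname{clip}\big(g_{t,i},\,\lambda(\gamma_{t-1,i}+a)\big),\qquad
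\gamma_{t,i}=\beta\gamma_{t-1,i}+(1-\beta)\|\hat g_{t,i}\|. \tag{2}
$$

This is the rule of Wang et al. with two changes: we add the floor $a$, and a fixed initial value replaces the warm-up. We pair it with normalized momentum, starting from $M_0=0$:

$$
M_t=\Big(1-\frac1S\Big)M_{t-1}+\frac{\hat g_t}S,\qquad
\theta_{t+1}=\theta_t-\eta\frac{M_t}{\|M_t\|},\qquad
\eta=\min\Big\{\frac1S,\frac{\sqrt{N/m}}k\Big\}. \tag{3}
$$

### 4.3 Rollback with Rechecked Checkpoints

Given points $z_1,\dots,z_r$, consider the balls centered at one of them that contain more than half of them. Let $\operatorname{med}$ be the center of a smallest such ball, and define

$$
\operatorname{est}_H=\operatorname{med}+\frac1r\sum_{l=1}^r\operatorname{clip}(z_l-\operatorname{med},13H).
$$

Round $S$ and $U$ up to integers, and set

$$
K=mk,\quad n=U^2,\quad J=\frac{nS}{30(S+U)},\quad A_0=10^4,\quad \tau=(2A_0+3)n .
$$

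A *gradient estimate* applies $\operatorname{est}_S$ to $S$ queries at one point. A *loss estimate* $\hat f$ applies $\operatorname{est}_{nU}$ to $nS$ queries at one point.

The algorithm keeps a stack of checkpoints, each labeled with an estimated loss. The root is $\theta_1$, and its label is $\operatorname{est}_{nU}$ of $30(K+1)U$ losses. The algorithm then performs $R=\lceil A_0(1+N/n+K/J)\rceil$ rounds:

1. Let $x$ be the top checkpoint and $v$ its label. Compute a fresh estimate $\hat f(x)$.
2. From $x$, take $n$ unit-length steps against fresh gradient estimates, ending at $x^+$. Compute $\hat f(x^+)$.
3. If $x$ is not the root and $|\hat f(x)-v|>2\tau$, pop $x$. Otherwise, if $\hat f(x^+)\le v-\tau$, push $x^+$ with label $\hat f(x^+)$.

The output is uniform among the $Rn$ points where a gradient was estimated.

### 4.4 Memory, Computation, and Communication

Rule (2) stores one scalar per tensor, takes $O(d)$ time per step, and exchanges no information between tensors. Update (3) needs one global norm. Rollback stores at most one additional checkpoint per round.

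## 5. Main Results

### 5.1 Tight Complexity

**Theorem 5.1.** Let $\bar m=\min\{m,N\}$. There is an absolute constant $N_0$ such that, for all $N\ge N_0$, $m,k\ge1$, $\sigma\ge0$ and $\sigma_\ell\in[0,\infty]$,

$$
\boxed{\,T^\star=\Theta\Big(NS+k\bar mS+k\min\big\{\sqrt{\bar mN},\ \bar mU\big\}\Big).}
$$

The implied constants depend only on $p$.

The following consequences take $N\ge\max\{m,N_0\}$.

**When gradients suffice.** Ignoring the loss costs only a constant factor exactly when

$$
\sqrt{N/m}=O\big(S+U+NS/(km)\big).
$$

Thus the gradient-centric approach is optimal when gradients are noisy, losses are noisy, or faults are few. Otherwise it can lose a polynomial factor. For example, with one tensor, no noise and $k\asymp N$, the complexity is $\Theta(N^{3/2})$ without the loss and $\Theta(N)$ with it.

**Accuracy floor.** Suppose each tensor may be faulty in an $\alpha$ fraction of a long run, with $m\alpha$ below a small constant. Substituting $k=\lfloor\alpha T\rfloor$ shows that, up to constants, accuracy $\epsilon$ is attainable for all large $T$ exactly when

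$$
\epsilon\gtrsim \sigma(m\alpha)^{\frac{p-1}p}
+\min\Big\{\alpha\sqrt{mL\Delta},\ (m\alpha)^{\frac{3p-1}{2p}}\sqrt{L\sigma_\ell}\Big\}.
$$

The first term is the familiar limit of robust mean estimation. The second remains when $\sigma=0$.

### 5.2 Optimal Algorithms

**Theorem 5.2 (AdaGC).** If $T\ge A^2(NS+kmS+k\sqrt{mN})$, then (2)–(3) satisfy

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|\le C_\lambda .
$$

In particular, for $m\le N$ this method is minimax optimal among gradient-only algorithms.

**Theorem 5.3 (rollback).** If $U\le\sqrt N$, the algorithm of Section 4.3 uses $O(NS+km(S+U))$ queries. With probability at least $2/3$, its output has gradient norm $O(1)$.

### 5.3 Optimizer Compatibility

Theorem 5.2 follows from a property of the clipping rule alone.

**Theorem 5.4.** Apply (2) along the iterates of any optimizer with $\|\theta_{t+1}-\theta_t\|\le\eta\le1$. For $T\ge A^2k$,

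$$
\mathbb E\sum_{t=1}^T\|\hat g_t-g_t^\circ\|
\le\frac14\,\mathbb E\sum_{t=1}^T\|\nabla f(\theta_t)\|
+C_\lambda\big(T+kmS+\eta mk^2+k\sqrt{mN}\big). \tag{4}
$$

The left side includes both the faults that pass through the filter and the distortion of honest gradients.

### 5.4 Ablation: Adaptivity and Locality

Both design principles of AdaGC are needed for (4). To see this, take $\sigma=\eta=0$ and $1\ll m\le N$.

*Fixed thresholds fail.* Let $T\asymp k\sqrt{mN}$. If some tensor's threshold is below $\sqrt N/2$, a gradient of norm $\sqrt N$ in that tensor loses at least half its norm at every step. Otherwise, faults at a stationary point cause total distortion at least $km\sqrt N/2$. Either case violates (4).

*Global rescaling fails.* Place a gradient of norm $\sqrt N$ in the first tensor, and let $T=(m-1)k$. At every step, put an enormous fault in another tensor. Any scalar multiple of the received vector then has error close to $\sqrt N$ or larger, which again violates (4).

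These examples concern the filter guarantee. They do not exclude other optimal combinations of a clipping rule and an optimizer.

## 6. Limitations and Future Work

The algorithms use the problem parameters, and we have not optimized constants. Theorem 5.4 applies to any optimizer with bounded steps, but we derive the optimal convergence rate only for normalized momentum. The lower bound uses high dimension and state-dependent faults, so independent random faults may be cheaper. Our guarantees concern stationarity and do not exclude temporary increases in the loss. It remains open how few checkpoints suffice for the rate in Theorem 5.3.

## 7. Conclusion

We determined the query complexity of smooth nonconvex optimization under tensor-wise faults. Adaptive tensor-wise clipping achieves the best rate available from gradients alone. That rate includes a cost from ascents disguised as ordinary descent, which rollback avoids when the loss is accurate enough.

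---

## Appendix A. Convergence Analysis and Proofs

Auxiliary symbols are local to each subsection. We write $G_t=\|\nabla f(\theta_t)\|$ and $G_{t,i}=\|\nabla_if(\theta_t)\|$. Both change by at most $\eta$ in a step of length $\eta$. Smoothness also gives $G_1\le\sqrt{2N}$.

### A.1 Three Standard Facts

**Lemma A.1.** Suppose $H\ge1$ and $\sigma^p\le H^{p-1}$, which holds for $H\ge S$. Let $o_t=\mathbf 1\{\|\xi_t\|>H\}$. Then

$$
\mathbb E_t[o_t\|\xi_t\|]\le1,\qquad \mathbb E_to_t\le1/H.
$$

For deterministic weights $w_t\in[0,1/H]$ with $\sum_tw_t\le1$, we also have $\mathbb E\|\sum_tw_t\xi_t\|\le3$.

*Proof.* The first two claims follow from $Ho_t\le o_t\|\xi_t\|\le H^{1-p}\|\xi_t\|^p$. For the third, split $\xi_t$ into the conditionally centered versions of $o_t\xi_t$ and $(1-o_t)\xi_t$. The former contribute at most $2$. The latter are orthogonal, with second moments at most $\sigma^pH^{2-p}\le H$. They contribute at most $(H\sum_tw_t^2)^{1/2}\le1$. ∎

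**Lemma A.2.** If $\theta'=\theta-\eta M/\|M\|$, then

$$
f(\theta')\le f(\theta)-\eta\|\nabla f(\theta)\|+2\eta\|M-\nabla f(\theta)\|+\eta^2/2 .
$$

*Proof.* Combine smoothness with
$\langle\nabla f,M/\|M\|\rangle\ge\|M\|-\|M-\nabla f\|\ge\|\nabla f\|-2\|M-\nabla f\|$. ∎

**Lemma A.3.** If more than half of the points lie within distance $\rho$ of $z$, then $\|\operatorname{med}-z\|\le3\rho$.

*Proof.* A ball of radius $2\rho$ about any of those points contains a majority. The ball defining $\operatorname{med}$ therefore has radius at most $2\rho$. It contains one of those points, because two majorities intersect. ∎

### A.2 Proof of Theorem 5.4

Set $b=1-\beta$, $\nu=\frac12\log\lambda$ and $H=AS\le a/2$. Define $o_t$ as in Lemma A.1. The quantity $\Gamma_{t,i}=\gamma_{t,i}+a$ satisfies

$$
\Gamma_{t,i}=\beta\Gamma_{t-1,i}+b(\|\hat g_{t,i}\|+a).
$$

**Step 1: honest entries are rarely distorted.** Fix $i$, and let $u_t=(G_{t,i}+a/2)/\Gamma_{t-1,i}$, so that $u_1\le1$. For large $A$, the logarithm of the numerator changes by at most $2\eta/a\le b\nu/2$ per step. The logarithm of the denominator decreases by at most $2b$ per step.

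Suppose tensor $i$ is honest at time $t$, $o_t=0$, and $u_t\ge e^\nu$. Then $\|g_{t,i}\|+a\ge G_{t,i}+a/2$. Since $\lambda\ge e^\nu$, it follows that $\|\hat g_{t,i}\|+a\ge e^\nu\Gamma_{t-1,i}$. Hence $\log\Gamma$ increases by at least $\log(\beta+be^\nu)\ge b\nu$, and $\log u$ decreases by at least $b\nu/2$.

Now suppose $u_t>\lambda=e^{2\nu}$. Let $s<t$ be the last time with $u_s\le e^\nu$. Put $n=t-s$ and $O=\sum_{r=s}^{t-1}o_r$. The preceding paragraph applies to all but at most $1+k+O$ of these $n$ steps, so

$$
\nu<\log(u_t/u_s)\le-nb\nu/2+3b(1+k+O).
$$

Since $3b(1+k)\le6/A\le\nu/2$, we obtain $O>\nu(n+A)/6$. Call this last event $\mathcal B_{s,n}$. It does not depend on $i$.

Lemma A.1 gives $\mathbb E_se^O\le e^{2n/A}$. For large $A$, Markov's inequality therefore yields

$$
\mathbb E_s\mathbf 1_{\mathcal B_{s,n}}\le e^{-\nu(n+2A)/12},\qquad
\sum_{n\ge1}n\,e^{-\nu(n+2A)/12}\le\frac18 .
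$$

The distortion of an honest entry is $(\|g^\circ_{t,i}\|-\lambda\Gamma_{t-1,i})_+$. It is at most $o_t\|\xi_{t,i}\|$ when $u_t\le\lambda$. It is always at most $G_{t,i}+o_t\|\xi_{t,i}\|$, because $\Gamma_{t-1,i}\ge H$. The honest part of $\hat g_t-g_t^\circ$ thus has norm at most

$$
o_t\|\xi_t\|+\sum_{s<t}(G_s+t-s)\mathbf 1_{\mathcal B_{s,t-s}}.
$$

Its expected sum over $t\le T$ is at most $2T+\frac18\mathbb E\sum_tG_t$.

**Step 2: faults cannot inflate a threshold much.** An honest step satisfies

$$
\Gamma_{t,i}\le\beta\Gamma_{t-1,i}+b(G_{t,i}+2a+o_t\|\xi_{t,i}\|).
$$

Because the average uses clipped norms, a faulty step satisfies

$$
\Gamma_{t,i}\le(\beta+2b)\Gamma_{t-1,i}+ba\le e^{4b}\beta\Gamma_{t-1,i}+ba.
$$

The extra factors multiply to at most $e^{4bk}\le2$. Unroll the recursion, using $G_{s,i}\le G_{t,i}+\eta(t-s)$ and $\eta/b\le a$, to get

$$
\Gamma_{t-1,i}\le2\big(G_{t,i}+4a+\beta^{t-1}\sqrt{2N}+R_{t,i}\big),\qquad
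R_{t,i}=\sum_{s<t}b\beta^{t-1-s}o_s\|\xi_{s,i}\|.
$$

The triangle inequality and Lemma A.1 give $\mathbb E\|(R_{t,i})_{i\le m}\|\le1$.

**Step 3: summing over faulty entries.** A faulty entry has distortion at most

$$
2\Gamma_{t-1,i}+\|g_{t,i}^\circ\|
\le5G_{t,i}+17a+4\beta^{t-1}\sqrt{2N}+4R_{t,i}+o_t\|\xi_{t,i}\|.
$$

Call a faulty pair $(t,i)$ *large* if $G_{t,i}\ge a$, and set aside the terms $5G_{t,i}$ from large pairs. For the remaining terms, take the Euclidean norm over $i$ and sum over $t$. The expectation is at most

$$
22mka+4\sqrt{2mN}/b+5T. \tag{5}
$$

For a large pair, at least $A^2k/2$ times $s\in[1,T]$ satisfy $|s-t|\le A^2k/2$. At those times, $G_{s,i}\ge G_{t,i}/2$ and $G_s\le3G_t/2$. With the convention $0/0=0$, this gives

$$
\frac{G_{t,i}^2}{G_t}\le\frac{12}{A^2k}\sum_{s=1}^T\frac{G_{s,i}^2}{G_s}.
$$

Each tensor has at most $k$ large pairs, and $\sum_iG_{s,i}^2=G_s^2$. The left side, summed over all large pairs, is therefore at most $12A^{-2}\sum_sG_s$. By Cauchy–Schwarz,

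$$
5\sum_t\Big(\sum_{i:\,(t,i)\text{ large}}G_{t,i}^2\Big)^{1/2}
\le\frac{5\sqrt{12}}A\sum_tG_t\le\frac18\sum_tG_t .
$$

Adding (5) and the bound from Step 1 proves (4). ∎

### A.3 Proof of Theorem 5.2

With $w_{t,s}=S^{-1}(1-1/S)^{t-s}$,

$$
M_t-\nabla f(\theta_t)=\sum_{s\le t}w_{t,s}\big[(\hat g_s-g_s^\circ)+\xi_s+\nabla f(\theta_s)-\nabla f(\theta_t)\big]-(1-1/S)^t\nabla f(\theta_t).
$$

The noise term has expected norm at most $3$, by Lemma A.1. The gradient differences contribute at most $\eta S\le1$. The norms of the last term sum to at most $S\sqrt{2N}+\eta S^2\le3NS$. Hence

$$
\mathbb E\sum_t\|M_t-\nabla f(\theta_t)\|\le\mathbb E\sum_t\|\hat g_t-g_t^\circ\|+4T+3NS .
$$

Sum Lemma A.2 and apply Theorem 5.4:

$$
\frac12\,\mathbb E\sum_tG_t\le\frac N\eta+C_\lambda\big(T+NS+kmS+\eta mk^2+k\sqrt{mN}\big).
$$

The choice of $\eta$ gives $N/\eta\le NS+k\sqrt{mN}$ and $\eta mk^2\le k\sqrt{mN}$. Dividing by $T$ completes the proof. ∎

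### A.4 Proof of Theorem 5.3

**Lemma A.4.** Let $H$ be as in Lemma A.1. Make $r\ge H$ queries at one point. There is a random variable $W\ge0$, with mean at most $16$ given the earlier history, such that whenever $j<r/4$ of the queries are faulty,

$$
\|\operatorname{est}_H-\nabla f\|\le W+26Hj/r .
$$

*Proof.* Put $e_l=(\|\xi_l\|-H)_+$, and let $\bar e$ be their average. The average noise norm is at most $H+\bar e$. More than half of the answers are therefore honest and within $4(H+\bar e)$ of $\nabla f$. Lemma A.3 gives $\|\operatorname{med}-\nabla f\|\le12(H+\bar e)$.

Consequently, $\operatorname{med}+\operatorname{clip}(g_l-\operatorname{med},13H)$ differs from $g_l^\circ$ by at most $e_l+12\bar e$ for an honest answer. For a faulty answer, it differs by at most $26H+e_l+12\bar e$. Take $W=\|r^{-1}\sum_l\xi_l\|+13\bar e$ and apply Lemma A.1. ∎

Since $(\sigma_\ell/n)^p\le U^{p-1}$, the lemma also applies to losses divided by $n$, with $H=U$. At most $K$ queries in the whole run are faulty. The root label thus has error at most $\tau$, except with probability $16/A_0$.

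**Sound rounds.** For each round, let $\bar W$ be the sum of the variables $W$ of its two loss estimates and the average of those of its gradient estimates. Then $\mathbb E\bar W\le48$. Call the round *sound* if $\bar W\le A_0$ and it contains at most $J$ faulty queries. The number $B$ of unsound rounds satisfies

$$
\mathbb EB\le K/J+48R/A_0. \tag{6}
$$

In a sound round, both loss estimates have error at most $(A_0+1)n\le\tau$. At most $4J/S\le U/4$ gradient batches have a quarter or more of their queries faulty. The errors of the other gradient estimates sum to at most $A_0n+26J\le(A_0+1)n$.

Apply Lemma A.2 to these other steps. Each exceptional step raises $f$ by at most $G_t+1/2$. Taking sums and maxima over the round's $n$ steps,

$$
f(x^+)\le f(x)-\sum_tG_t+\frac U2\max_tG_t+2(A_0+1)n+\frac n2.
$$

Averaging over $U$ consecutive steps that include the maximizer gives $\max_tG_t\le U+U^{-1}\sum_tG_t$. Hence

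$$
f(x^+)\le f(x)-\frac12\sum_tG_t+\tau. \tag{7}
$$

**Counting stack operations.** Suppose the root label has error at most $\tau$. A sound round never pops a checkpoint created in a sound round, so there are at most $2B$ pops.

Labels decrease by at least $\tau$ along the stack. Non-root labels created in sound rounds lie in $[\inf f-\tau,f(\theta_1)]$. The final stack thus has at most $B+N/\tau+2$ non-root entries, and there are at most $3B+N/\tau+2$ pushes.

It follows that all but $6B+N/\tau+2$ rounds are sound and leave the stack unchanged. In such a round, $|v-f(x)|\le3\tau$ and $\hat f(x^+)>v-\tau$, so $f(x^+)>f(x)-5\tau$. By (7), the round's average gradient norm is at most $12\tau/n=O(1)$.

By (6) and the choice of $R$, the other rounds account for probability at most $300/A_0$. The output therefore has gradient norm at most $120\tau/n$, except with probability $316/A_0+1/10<1/3$. Since $n=O(N)$, the number of queries is

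$$
3nSR+30(K+1)U=O\big(NS+K(S+U)\big).\qquad\blacksquare
$$

### A.5 Many Tensors

**Lemma A.5.** For every $m$, $O(kNS)$ gradient-only queries suffice.

*Proof.* At each iterate, form $8k$ group means of $\lceil S\rceil$ gradients, and apply $\operatorname{med}$ separately to each tensor. Let $e_j$ be the error of the $j$-th clean group mean, and let $\bar e$ be the average of $\|e_j\|$. Lemma A.1 gives $\mathbb E\bar e\le3$.

The set $I=\{j:\|e_j\|\le8\bar e\}$ omits at most $k$ groups. Put $\rho_i^2=k^{-1}\sum_{j\in I}\|e_{j,i}\|^2$. For tensor $i$, at most $k$ groups in $I$ have error above $\rho_i$, and at most $k$ groups contain a fault. At least $5k$ observed group means are thus within $\rho_i$ of the truth.

By Lemma A.3, the squared error of the full estimate is at most $9\sum_i\rho_i^2\le9\cdot512\,\bar e^2$. Its expected error is therefore $O(1)$. By Lemma A.2, $\lceil N\rceil$ normalized unit steps have expected average gradient norm $O(1)$. ∎

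## Appendix B. Lower Bounds and Proof of Theorem 5.1

The usual chain construction multiplies each stage by a gate controlled by the previous stage. Differentiating the gate then reveals the stage's value, which would expose a hidden ascent. We instead give every stage an ungated valley in a hidden direction. The previous stage controls only a weak pointer toward that direction.

### B.1 The Hard Function

Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\rho(t)=\int_0^ts$, so that $(t-1)_+\le\rho(t)\le t_+$. For a unit vector $u\in\mathbb R^D$, define

$$
r(y)=\rho(\|y\|-4),\qquad
V_u(y)=r(y)-4\rho\big(\langle u,y\rangle-1-r(y)/2\big),\qquad
Q_u(y)=s(6-\|y\|)\langle u,y\rangle .
$$

Here $V_u$ is the valley and $Q_u$ is the pointer. Their gradients and Hessians are bounded independently of $D$, and $|Q_u|\le6$. Let $\mu>0$ be a sufficiently small absolute constant.

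**Lemma B.1.**

1. If $\langle u,y\rangle\le\|y\|/10$, then $V_u(y)=r(y)\ge0$ and $\nabla V_u(y)=\nabla r(y)$.
2. The norm of $\nabla V_u-\mu\nabla Q_u$ is at least $\mu/2$ everywhere, and at least $1/2$ when $\|y\|\ge5$.
3. If $V_u(y)\le-h$ with $h\ge100$, then $\|y\|\ge h/4$ and $\|\nabla^2V_u(y)\|\le12/h$.

*Proof.* For (1), the quantity $\langle u,y\rangle-1-r(y)/2$ is nonpositive. This is immediate when $\|y\|\le10$, and otherwise follows from $r(y)\ge\|y\|/2$.

For (2), put $z=s(\langle u,y\rangle-1-r(y)/2)$ and $a=(1+2z)s(\|y\|-4)$. For $\mu'\ge0$,

$$
\nabla V_u-\mu'u=a\,y/\|y\|-(4z+\mu')u.
$$

If $z=1$, this vector has norm at least $1$. If $\|y\|\le4$, it has norm at least $\mu'$. In the remaining case, $\langle u,y\rangle<2+r(y)/2\le\|y\|/2$, so its norm is at least $\frac{\sqrt3}2\max\{a,4z+\mu'\}$.

For $\|y\|\le5$, we have $\nabla Q_u=u$ and take $\mu'=\mu$. For $\|y\|\ge5$, we have $a\ge1$. Take $\mu'=0$ and use $\|\mu\nabla Q_u\|=O(\mu)$.

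For (3), the bound $V_u\ge-4\|y\|$ gives the first claim. Both occurrences of $\rho$ are then in their affine range. Locally, $V_u$ equals $3\|y\|-4\langle u,y\rangle$ plus a constant, and its Hessian has norm at most $3/\|y\|$. ∎

Next let $P\ge10$, $h=P^2$ and $\omega\in[0,h)$. With $t_l(v)=(-v-lh-\omega)/P$, define a sawtooth and a gate:

$$
\Phi_\omega(v)=v+h\sum_{l\ge2}s(t_l(v)),\qquad
\psi_\omega(v)=\sum_{l\ge2}s(t_l(v)+1)\,s(2-t_l(v)).
$$

Let $\mathcal W_\omega=\{v:t_l(v)\in[-1,2]\text{ for some }l\ge2\}$. This is a union of disjoint intervals contained in $(-\infty,-h]$. The definitions give the following properties:

- Outside $\mathcal W_\omega$, we have $\Phi_\omega'=1$ and $\psi_\omega=\psi_\omega'=0$.
- We have $0\le\psi_\omega\le1$, and $\Phi_\omega'=1$ wherever $\psi_\omega<1$.
- We have $|\Phi_\omega'|=O(P)$, while $\Phi_\omega''$, $\psi_\omega'$ and $\psi_\omega''$ are $O(1)$.
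- For $v\ge0$, $\Phi_\omega(v)=v$. For $v\le0$, $-4h\le\Phi_\omega(v)\le0$.
- For fixed $v$ and uniform $\omega$, $\Pr(v\in\mathcal W_\omega)\le3/P$.

On $n$ blocks $y_j\in\mathbb R^D$, write $V_j=V_{u_j}(y_j)$, $Q_j=Q_{u_j}(y_j)$, $\Phi_j=\Phi_{\omega_j}(V_j)$ and $\psi_j=\psi_{\omega_j}(V_j)$. Set $\psi_0=1$ and $Q_{n+1}=0$. The hard function and its gradient are

$$
F=\sum_{j=1}^n(\Phi_j-\mu\psi_{j-1}Q_j),\qquad
\nabla_jF=(\Phi_j'-\mu\psi_j'Q_{j+1})\nabla V_j-\mu\psi_{j-1}\nabla Q_j. \tag{8}
$$

**Lemma B.2.** The function $F$ is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le5nh$. If $\|\nabla F\|\le\mu/4$, then $\psi_n=1$.

*Proof.* The Hessian is block tridiagonal, so it suffices to bound its blocks. The only term that is not immediately bounded is $\Phi_j'\nabla^2V_j$. Where $\Phi_j'\ne1$, Lemma B.1(3) bounds it by $O(P/h)$. The gap bound follows from $F(0)=0$ and $\Phi_j\ge-4h$.

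Suppose $\psi_n<1$, and take the first $j$ with $\psi_j<1$. Then $\psi_{j-1}=\Phi_j'=1$. If $\|y_j\|\le5$, then $\psi_j'=0$, and Lemma B.1(2) gives $\|\nabla_jF\|\ge\mu/2$. Otherwise it gives $\|\nabla_jF\|\ge1/2-O(\mu)\ge\mu/2$. ∎

For the rest of this appendix, rescale the problem so that $L=L_0$ and $\epsilon=\mu/4$. Then

$$
\Delta\asymp N,\qquad S\asymp1+\sigma^{p/(p-1)},\qquad U\asymp1+\sigma_\ell^{p/(3p-1)}.
$$

Fix an algorithm that succeeds with probability $2/3$ using $T$ queries. Extend it so that, after time $T$, it queries its output forever. The function $F$ does not depend on any tensor that holds no block.

### B.2 Hidden Directions

Choose the $u_j$ independently and uniformly from the unit sphere. In each construction below, $u_j$ is *released* at a specified time. Define the *ideal game* by replacing $V_j$ with $r(y_j)$ for every query made before that release. We will check that, before the release, the ideal answers depend on $u_j$ only through its inner products with the queried blocks $y_j$.

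**Lemma B.3.** Suppose this property holds and $D$ is large enough. With probability at least $0.99$, each of the first $T+1$ ideal queries satisfies $\langle u_j,y_j\rangle\le\|y_j\|/10$ for every direction not yet released.

*Proof.* Condition on all other randomness and on the inner products observed so far. The component of an unreleased $u_j$ orthogonal to the earlier queried blocks is rotationally symmetric, in a space of dimension at least $D-T$. Its coefficient along each new Gram–Schmidt direction therefore has second moment at most $1/(D-T)$.

The projection of $u_j$ onto the span of the blocks queried before its release thus has expected squared norm at most $(T+1)/(D-T)$. Markov's inequality and a union bound give failure probability at most $100n(T+1)/(D-T)$. ∎

The real adversary follows the ideal strategy while these inequalities hold, and stops corrupting if one fails. By Lemma B.1(1), the real and ideal games agree on the event of Lemma B.3. On that event, Lemma B.2 shows that the output can succeed only if $u_n$ has been released.

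### B.3 The Cost of Noise

**Lemma B.4.** Even with noiseless losses, $T=\Omega(NS+k\bar mS)$.

*Proof.* Take $P=10$ and $\omega_j=0$. At a query, let $I$ be the largest $j\le n$ with $\psi_{j-1}>0$. The clean gradient multiplies the term $-\mu\psi_{I-1}\nabla Q_I$ in (8) by $Z_t/\pi$, where the $Z_t$ are independent Bernoulli$(\pi)$ variables.

This oracle is unbiased. Its noise has $p$-th moment $O(\pi^{1-p})$ and vanishes when $\pi=1$. We can therefore satisfy Assumption 4.2 with $1/\pi\asymp S$.

In phase $j$, exactly $u_1,\dots,u_{j-1}$ have been released. In the ideal game, $\psi_i=\psi_i'=0$ for $i\ge j$. Apart from inner products, an unreleased direction appears only in the term $-\mu\psi_{j-1}\nabla Q_j$. If this term is nonzero, then $I=j$, so the oracle erases it whenever $Z_t=0$.

Fix $k'\in\{0,k\}$. On the first $k'$ queries of the phase with $Z_t=1$, the adversary erases this term as well. The next query with $Z_t=1$ ends the phase and releases $u_j$.

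Lemma B.3 applies. Releasing $u_n$ requires $\sum_{t\le T}Z_t\ge n(k'+1)$, so Markov's inequality gives

$$
\frac23-0.01\le\frac{T\pi}{n(k'+1)}.
$$

First take $k'=0$ and $n=\lfloor\Delta/500\rfloor$, with all blocks in one tensor. This gives $T=\Omega(NS)$. Then take $k'=k$ and $n=\min\{m,\lfloor\Delta/500\rfloor\}$, with one block per tensor. This gives $T=\Omega(k\bar mS)$. ∎

### B.4 The Cost of Hidden Ascent

**Lemma B.5.** Even with noiseless gradients, $T=\Omega(k\min\{\sqrt{\bar mN},\bar mU\})$.

*Proof.* Put one block in each of $n=\min\{m,\lfloor\Delta/500\rfloor\}\asymp\bar m$ tensors. For a small constant $c>0$, set

$$
P=c\min\big\{\sqrt{N/n},\ \sigma_\ell^{p/(3p-1)}\big\}.
$$

If $P<1000$, the claimed bound is $O(k\bar m)$ and follows from Lemma B.4. So assume $P\ge1000$. The choice of $c$ ensures $5nh\le\Delta$. Draw the $\omega_j$ independently and uniformly from $[0,h)$.

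**The oracle.** Clean gradients are exact. Let $I$ be the largest $j$ with $V_j<0$, if one exists. The clean loss multiplies the summand $\Phi_I$ by $PZ_t$, where the $Z_t$ are independent Bernoulli$(1/P)$ variables. If no such $j$ exists, the loss is exact. The loss is unbiased, and its noise has $p$-th moment at most

$$
(4h)^p\cdot2P^{p-1}\le32P^{3p-1}\le\sigma_\ell^p .
$$

In the gradient-only model, the loss is simply discarded.

**The adversary.** Release $u_1$ at the start. In phase $j$, exactly $u_1,\dots,u_j$ have been released. Call a query a *hit* if $V_j\in\mathcal W_{\omega_j}$ or $Z_t=1$.

The *masked answer* is the ideal answer computed with $\Phi_{\omega_j}$ replaced by the identity, $\psi_{\omega_j}$ replaced by zero, and $Z_t=0$. It does not depend on $\omega_j,\dots,\omega_n$ or on $u_{j+1},\dots,u_n$.

If the query is not a hit, the ideal clean answer equals the masked answer. For the gradient, this follows from (8). For the loss, either $V_j\ge0$ and $\Phi_j=V_j$, or $I=j$ and the summand $\Phi_j$ is erased. On a hit, the two answers differ only in the loss and in blocks $j$ and $j+1$.

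Let $\kappa=\lfloor k/2\rfloor+1$. The adversary returns the masked answer on the first $\kappa-1$ hits of the phase. It leaves the next hit unchanged. That hit ends the phase and, if $j<n$, releases $u_{j+1}$. Each tensor is faulty at most $2(\kappa-1)\le k$ times, and Lemma B.3 applies.

**Phases are long.** Let $M=\lfloor\kappa P/100\rfloor$. Condition on the algorithm's randomness, all directions, the earlier offsets, and the ideal history at the start of phase $j$. The offset $\omega_j$ is still uniform.

Consider the next $M$ queries that the algorithm would make if every answer were masked. They are independent of $\omega_j$ and of the new variables $Z_t$. Their expected number of hits is therefore at most $4M/P\le\kappa/25$. They coincide with the actual ideal queries up to and including the $\kappa$-th hit. Hence the phase ends within $M$ queries with probability at most $1/25$.

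By Markov's inequality, with probability at least $23/25$, at least half of the phases last more than $M$ queries. The $n$ phases then take more than $nM/2$ queries in total.

**Conclusion.** With probability at least $2/3-0.01$, the output succeeds and the event of Lemma B.3 holds. In that case $u_n$ has been released by time $T$, and the output has $\psi_n=1$. Every repetition of the output during phase $n$ is then a hit, so all phases end by time $T+\kappa$.

This event and the event of the previous paragraph have probabilities summing to more than one, so they intersect. Thus $T+\kappa>nM/2\ge n\kappa P/400$. Since $P\ge1000$ and $\kappa\ge k/2$, we obtain $T=\Omega(knP)$, which is the claimed bound. ∎

### B.5 Proof of Theorem 5.1

Lemmas B.4 and B.5 give the lower bound. For the upper bound, there are three cases:

- If $m>N$, the claimed expression has order $kNS$, and Lemma A.5 applies.
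- If $m\le N$ and $\sqrt{mN}\le mU$, apply Theorem 5.2 with $\lambda=2$.
- Otherwise $U<\sqrt{N/m}\le\sqrt N$, and Theorem 5.3 applies.

In the first two cases, output a uniformly random iterate and use Markov's inequality. In every case the output has gradient norm at most $C\epsilon$, in the original units, with probability at least $2/3$. Running the method with target $\epsilon/C$ changes the query count by a factor depending only on $p$. ∎
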